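# Prequential Scoring Rule Minimization without Mixing: Uniform Consistency and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative forecaster can be trained by minimizing its cumulative score along one recorded trajectory. Pacchiardi, Adewoyin, Dueben and Dutta proved this estimator consistent, without a rate, when the data are mixing and asymptotically stationary and the optimal weights are unique. We remove mixing and uniqueness and give finite-sample bounds for the forecasts issued after training. For a general scoring rule, if some fixed parameter forecasts nearly as well as an oracle, then so does the trained one, at a speed controlled by the marginal laws alone. For bounded Kernel and Energy Scores and a model that is $s$-smooth in $p$ weights, the worst-case error over stationary processes has exact order
$$\left(a+\frac{\log n}{n}\right)^{2s/(2s+p)}.$$
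Here $a$ is the approximation error and $n$ is the record length divided by the lead time. Without stationarity, the upper bounds hold on average over time. An ensemble version of the estimator has error $a+O(\log n/n)$, and this remainder is minimax optimal.

## 1 Introduction

Probabilistic forecasts in meteorology and economics are often learned from a single long record and then applied to its continuation. Pacchiardi et al. (2024) proposed training a generative network for this purpose by minimizing a *prequential* scoring rule: the total score of the forecasts it would have issued along the record. Their main theorem shows that the trained weights approach the minimizer of the expected score.

That theorem has three limitations. It assumes mixing, which is hard to check and fails, for example, for a fully observed deterministic system started from a non-degenerate invariant law. It assumes a unique optimal parameter, which neural networks do not have; the authors leave the non-identifiable case open. Finally, it gives no rate.

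We address these points by evaluating the trained network on the continuation of its training trajectory. Our argument uses recurrence. A region of weights that has repeatedly forecast badly stops being selected, and a compact parameter space has only finitely many regions at each resolution. Bad forecasts are therefore rare along the trajectory. Under stationarity, this makes the next forecast unlikely to be bad. We obtain the following results:

- For general scoring rules, we prove a finite-sample consistency theorem with no mixing, ergodicity or uniqueness assumption (Theorem 1). It allows misspecification and applies to every process and model covered by the original theorem (Lemma 2).
- For Kernel, Energy and related scores, we prove the rate in the abstract for every smoothness $s>0$ (Theorem 3).
- We prove a matching lower bound for exact minimizers, including the logarithm, the lead time and the approximation error (Theorem 4).
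- We show that the loss relative to $\log n/n$ is caused by selecting a single minimizer, and that averaging removes it (Proposition 5).

Sec. 2 recalls the estimator and its known guarantee. Sec. 3 states our results, Sec. 4 compares them with earlier work, and Sec. 5 discusses their limits. All proofs are in Appendix A.

*Notation:* The process $(Y_t)_{t\in\mathbb Z}$ takes values in a Polish space $\mathcal Y$; a one-sided process is padded with constants. We write $Y_{i:j}=(Y_i,\dots,Y_j)$ and $\mathcal F_t=\sigma(Y_u:u\le t)$. Conditional expectations are computed from regular conditional laws. Stationarity means strict stationarity. Positive constants $c,C$ may change from line to line.

## 2 Background

### 2.1 Scoring rules

A scoring rule assigns a penalty $S(P,y)$ to a forecast $P$ and an outcome $y$. It is *proper* if $\mathbb E_{Y\sim Q}S(P,Y)$ is minimized at $P=Q$ (Gneiting and Raftery, 2007). We call it *quadratic* if
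$$S(P,y)=\|\mu(P)-\psi(y)\|^2+c(y),\qquad \mu(P)=\int\psi\,dP, \tag{1}$$
for a measurable map $\psi$ into a separable Hilbert space $\mathcal H$. The excess expected score of $P$ under $Q$ is then $\|\mu(P)-\mu(Q)\|^2$.

The Kernel Score has this form, with $\psi$ the feature map. So does the Energy Score of exponent $\beta\in(0,2)$, with $\|\psi(y)-\psi(y')\|^2=2|y-y'|^\beta$ (Sejdinovic et al., 2013). The Variogram Score is quadratic by definition, and the form is preserved by patching and by positive weighted sums. Thus (1) includes all the scores used for training by Pacchiardi et al. (2024).

### 2.2 The prequential minimizer

A model $P^\phi(\cdot\mid X_t)$, $\phi\in\Phi$, forecasts $Y_{t+l}$ from the window $X_t=Y_{t-k+1:t}$. We number time so that the first complete window is $X_1$. Put
$$\ell_t(\phi)=S\big(P^\phi(\cdot\mid X_t),Y_{t+l}\big),\qquad H_t=\sup_{\phi\in\Phi}|\ell_t(\phi)|.$$
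The trained parameter $\hat\phi_T$ is any measurable function of the record $Y_{2-k:T}$ satisfying
$$\sum_{t=1}^{T-l}\ell_t(\hat\phi_T)\le\min_{\phi\in\Phi}\sum_{t=1}^{T-l}\ell_t(\phi)+\tau T, \tag{2}$$
where $\tau\ge0$ is an optimization tolerance. The *ideal forecast* $P_t^\star$ is the law of $Y_{t+l}$ given $\mathcal F_t$. The model is *well specified* if some $\phi^\star$ satisfies $P^{\phi^\star}(\cdot\mid X_t)=P_t^\star$ almost surely for all $t\ge1$.

For $\tau=0$, Pacchiardi et al. (2024, Sec. 3.1.1 and Appendix A.3) prove that the distance from $\hat\phi_T$ to the minimizer of the expected objective tends to zero almost surely. Their hypotheses include the following:

- **(P1)** $\Phi$ is a compact metric space, and the score is jointly continuous in $\phi$ and the data.
- **(P2)** The minimizer of the expected objective is unique and well separated.
- **(P3)** The Cesàro averages of the laws of $Y_{t-k+1:t+l}$ converge weakly to a law $G$.
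- **(P4)** $\sup_t\mathbb EH_t^{1+\delta}<\infty$ for some $\delta>0$.
- **(P5)** The process is $\alpha$-mixing or $\varphi$-mixing at a prescribed polynomial rate.

## 3 Forecasting guarantees without mixing

### 3.1 Uniform consistency for general scoring rules

Without (P2) the weights need not converge, so we assess the forecasts. Suppose the parameter selected at time $t$ issues the next $h\ge1$ forecasts. Define
$$r_t(\phi)=\mathbb E\Big[\frac1h\sum_{j=0}^{h-1}\ell_{t+j}(\phi)\Bigm|\mathcal F_t\Big],\qquad \Delta_t(\phi)=r_t(\phi)-\min_{\phi'\in\Phi}r_t(\phi').$$
The benchmark is an oracle that knows the law of the process and its entire past, and selects the best parameter for the coming test window. Set
$$\mathcal R_t=\mathbb E\Delta_t(\hat\phi_t),\qquad v_T=\min_{\phi\in\Phi}\frac1T\sum_{t=1}^T\mathbb E\Delta_t(\phi).$$
These are the regrets of the trained parameter and of the best fixed parameter. Our only assumption concerns the marginal laws.

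**A1.** $(\Phi,d)$ is compact and each $\ell_t$ is continuous in $\phi$. Moreover, with
$$W_t(\rho,K)=\sup_{d(\phi,\phi')\le\rho}|\ell_t(\phi)-\ell_t(\phi')|+(H_t-K)_+,$$
there is a function $w$ such that $\sup_T T^{-1}\sum_{t=1}^T\mathbb EW_t(\rho,K)\le w(\rho,K)$, and $w(\rho,K)\to0$ as $\rho\to0$ and $K\to\infty$.

**Theorem 1.** *Assume A1. There is a nondecreasing function $\omega$, with $\omega(0+)=0$ and determined only by $w$ and the covering numbers of $\Phi$, such that whenever $l+h\le T$,*
$$\frac1T\sum_{t=1}^T\mathcal R_t\le\omega\Big(v_T+\tau+\frac{l+h}{T}\Big).$$
*If the process is stationary, the same bound holds for $\mathcal R_T$ itself.*

Eq. (7) gives $\omega$ explicitly. If the scores are bounded and equicontinuous in $\phi$, one function $\omega$ serves for all processes. The next lemma connects the theorem with familiar conditions.

**Lemma 2.** *Fix $l$.*

1. *A1 holds under (P1), (P3) and (P4). It also holds for a stationary process if $\Phi$ is compact, $\ell_t$ is continuous in $\phi$ and $\mathbb EH_1<\infty$.*
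2. *Under A1, if $S$ is proper and the model is well specified, then $v_T=0$ for all $T$ and $h$.*
3. *In the first setting of part 1, $\alpha$-mixing at any rate implies $v_T\to0$ for some $h=h_T=o(T)$. In the second setting, ergodicity implies $v_T\to0$ for every $h_T\to\infty$.*

Part 3 covers the setting of the original theorem, with arbitrary misspecification, since $\varphi$-mixing implies $\alpha$-mixing. In part 2 with $h=1$, $\mathcal R_T$ is the expected score divergence between the trained and ideal forecasts. It tends to zero for exact minimizers on every stationary process satisfying A1. For well-specified models, this gives the convergence of distributions without identifiability that Pacchiardi et al. anticipated.

### 3.2 The exact rate for quadratic scores

#### 3.2.1 Upper bound

We now assume the following.

**A2.** $S$ has the form (1), and $\psi(\mathcal Y)$ has diameter at most one.

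**A3.** $\Phi=[0,1]^p$, and there are $s,L>0$ with the following property. For every $x$ in a set that almost surely contains all the $X_t$, the map $\phi\mapsto\mu(P^\phi(\cdot\mid x))$ has partial derivatives of orders $1,\dots,\lceil s\rceil-1$ bounded by $L$. Those of order $\lceil s\rceil-1$ (the map itself if $s\le1$) are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

After rescaling $S$, A2 holds for bounded kernels and for the Energy Score on a bounded space. Define
$$D_t(\phi)=\big\|\mu(P^\phi(\cdot\mid X_t))-\mu(P_t^\star)\big\|^2,$$
$$a_T=\min_\phi\frac1T\sum_{t=1}^T\mathbb ED_t(\phi),\qquad \mathcal E_t=\frac1h\sum_{j=0}^{h-1}\mathbb ED_{t+j}(\hat\phi_t).$$
Thus $a_T$ is the approximation error and $\mathcal E_t\ge\mathcal R_t$ is the error relative to the ideal forecast. From now on,
$$n=\lfloor T/l\rfloor,\qquad\theta=\frac{2s}{2s+p}.$$

**Theorem 3.** *Assume A2 and A3. There is $C=C(p,s,L)$ such that, for every process and all $T,l,h$ with $n\ge2$,*
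$$\frac1T\sum_{t=1}^T\mathcal E_t\le C\Big(a_T+\tau+\frac hT+\frac{\log n}{n}\Big)^\theta.$$
*If the process is stationary, the same bound holds for $\mathcal E_T$. If the model is well specified, $\tau=0$ and $l$ is fixed, then with or without stationarity,*
$$\frac1T\sum_{t=1}^TD_t(\hat\phi_t)=O\big((\log T/T)^\theta\big)\quad\text{almost surely}.$$

The main step is a deterministic bound on how often a parameter can fit the past and fail on the present (Lemma 6). Local polynomial approximation gives this bound up to a logarithm. A multiscale argument removes the logarithm.

For example, take a feedforward generator with bounded weights, bounded observations and Gaussian latent noise. With ReLU activations, it is Lipschitz in the weights, with a constant growing at most linearly in the noise. This gives $s=1$ for the Gaussian Kernel Score, and $s=\beta/2$ for the Energy Score with clipped outputs. With tanh activations, all weight derivatives are bounded by polynomials in the noise. The Gaussian feature map has bounded derivatives of every order, so A3 then holds for every $s$. If such a network is well specified and trained exactly with the Gaussian Kernel Score, its next-forecast error is $O(n^{-1+\eta})$ for every $\eta>0$, uniformly over stationary processes.

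#### 3.2.2 Lower bound

**Theorem 4.** *Fix $p$ and $s$, and let $S$ be a suitably rescaled Energy or Gaussian Kernel Score. There are a model satisfying A2 and A3, with $k=1$, and constants $c,n_0$ with the following property. For all $T,l$ with $n\ge n_0$ and all $a\in[0,1]$, there is a stationary, irreducible, aperiodic finite Markov chain with $a_T\le a$ on which every exact minimizer satisfies, for $h=1$,*
$$\mathcal E_T\ge\mathcal R_T\ge c\Big(a+\frac{\log n}{n}\Big)^\theta.$$

Each of these chains mixes geometrically. The worst-case rate is therefore the same over stationary mixing processes as over all stationary processes. The theorem also shows that minimization can amplify an approximation error $a$ to order $a^\theta$, however long the record is. Since $v_T\le a_T$ here, $\omega$ in Theorem 1 cannot in general be linear.

### 3.3 Averaging over weights and training windows

Under A3 there is a finite set $\Phi_n\subset\Phi$, with $\log|\Phi_n|\le C\log n$, that approximates every $\mu(P^\phi(\cdot\mid x))$ within $1/n$, uniformly in $x$. For $0\le j<n$, define probabilities on $\Phi_n$ and an ensemble forecast by
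$$\pi_j(\phi)\propto\exp\Big(-\frac12\sum_{i=1}^j\ell_{T-il}(\phi)\Big),\qquad \bar P_T=\frac1n\sum_{j=0}^{n-1}\sum_{\phi\in\Phi_n}\pi_j(\phi)P^\phi(\cdot\mid X_T).$$
This is again a generative forecast, with the weights acting as additional latent variables.

**Proposition 5.** *Under A2 and A3, for every stationary process and $n\ge2$,*
$$\mathbb E\|\mu(\bar P_T)-\mu(P_T^\star)\|^2\le a_T+\frac{2+2\log|\Phi_n|}{n}.$$
*Conversely, for the model of Theorem 4 and $n\ge n_0$, every forecast computed from the record has error at least $c\log n/n$ on some stationary process for which the model is well specified.*

## 4 Related works

The closest extension of the original theorem is by Sinha Roy et al. (2025). Following Skouras and Dawid (2000), they replace mixing by a martingale uniform law of large numbers. They assume that the averaged conditional risk converges to a limit with a well-separated minimum, and their conclusions are asymptotic. Theorem 1 needs no such limit and controls forecasts outside the training sample. Conditional risk as a criterion was also studied by Zimin and Lampert (2015).

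Rates for Energy Score training with independent data are given by Chai et al. (2026), Huang et al. (2026) and Chen et al. (2026). Xie et al. (2026) treat time series, with rates that depend on the mixing coefficients. For the square loss, Ziemann and Tu (2022) and Ziemann et al. (2024) confine the effect of mixing to a burn-in period. These works evaluate risk under the marginal input law, independently of the training path. We evaluate it along that path, which is why mixing can be dropped altogether. Our in-sample estimate (9) is a standard martingale offset argument of the kind used by Ziemann and Tu.

Passing from in-sample to cumulative prediction error is the purpose of the eluder dimension of Russo and Van Roy (2013), whose determinant argument we use locally. Grant and Leslie (2020) bound this dimension for functions that are smooth in a scalar input, whereas Lemma 6 uses smoothness in a multidimensional parameter. Li (2026) bounds the cumulative prediction error of nonlinear least squares for well-specified models under Lipschitz or more general continuity in the parameter. The time-averaged, well-specified case of Theorem 3 with $s\le1$ is a result of that kind. Our additions are the fixed-time guarantee, misspecification, general lead times, and matching bounds for every $s$.

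Poland and Hutter (2005) showed that selecting one model can be much worse than averaging in sequential prediction. Foster et al. (2024) prove a related lower bound for black-box offline estimators. Theorem 4 quantifies this effect for exact minimizers on stationary data.

Our use of stationarity is related to the recurrence argument of Kac (1947). Averaging over suffixes of the record, and embedding a sequential problem in a stationary chain, appear in Han, Jana and Wu (2023) for the logarithmic loss; see also Han, Jiang and Wu (2024). The upper bound in Proposition 5 combines their averaging with exponential weights (Kivinen and Warmuth, 1999). We include it as the benchmark for the minimizer.

## 5 Conclusions

Prequential score minimization has finite-sample forecasting guarantees without mixing or identifiability. For bounded quadratic scores, we determined its worst-case rate and showed that it is polynomially slower than the minimax rate.

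The results have several limits. They concern forecasts and do not assert convergence of the weights, which can fail under our assumptions. The lower bound uses a constructed generator, so particular architectures may do better. The constant in Theorem 3 can grow very quickly with $p$, and we do not claim sharpness in $h$ or $\tau$. Finally, errors from simulating the score and from optimization are covered only insofar as (2) holds.

## Appendix A. Proofs

### A.1 A common reduction

Fix $T$ and let $1\le t\le T$. For the time-averaged statements, put
$$\phi_t=\hat\phi_t,\qquad I_t=\{1,\dots,t-l\},\qquad\mathcal J=\{1,\dots,T\}.$$
For the stationary statements, let $\phi_t$ be the result of applying the map $\hat\phi_T$ to the shifted record $Y_{t-T+2-k:t}$, and put
$$I_t=\{t-T+1,\dots,t-l\},\qquad\mathcal J=\{1-T,\dots,T\}.$$
In both cases $\{1,\dots,t-l\}\subset I_t\subset\mathcal J$, $|\mathcal J|\le2T$, and
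$$\sum_{u\in I_t}\ell_u(\phi_t)\le\min_\phi\sum_{u\in I_t}\ell_u(\phi)+\tau T. \tag{3}$$
In the stationary case, the expected regret and error of $\phi_t$ at time $t$ equal $\mathcal R_T$ and $\mathcal E_T$. In both cases it therefore suffices to bound the corresponding averages over $t=1,\dots,T$.

### A.2 Proof of Theorem 1

A bar denotes a forward average: $\bar f_u=h^{-1}\sum_{j=0}^{h-1}f_{u+j}$. Put $\lambda=l+h$ and $x=v_T+\tau+\lambda/T$. Cover $\Phi$ by $N(\rho)$ nonempty closed sets $U_i$ of diameter at most $\rho$, and choose a point in each.

*Step 1: the training sample.* Let
$$Z=\sup_{\phi,I}\Big|\sum_{u\in I}\big(\ell_u(\phi)-r_u(\phi)\big)\Big|,$$
where $I$ ranges over intervals in $\mathcal J$. For $\phi\in U_i$, replace $\ell_u(\phi)$ by $f_u$, the score of the chosen point of $U_i$ clipped to $[-K,K]$. Since $|\ell_u(\phi)-f_u|\le W_u$, this changes the sum by at most
$$\sum_{u\in\mathcal J}\big(W_u+\mathbb E[\bar W_u\mid\mathcal F_u]\big),$$
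whose expectation is at most $4Tw$. Also, $|\sum_I(f_u-\bar f_u)|\le2Kh$.

Along each residue class modulo $\lambda$, the variables $\bar f_u-\mathbb E[\bar f_u\mid\mathcal F_u]$ are martingale differences of variance at most $K^2$. For a class with $m$ elements, Doob's inequality bounds the expected largest absolute interval sum by $4K\sqrt m$. Summing over the classes and the sets $U_i$ gives
$$\mathbb EZ\le4Tw+2Kh+4KN(\rho)\sqrt{2\lambda T}\le T\big(4w+8KN(\rho)\sqrt x\big). \tag{4}$$

Let $\phi^\circ$ attain $v_T$. By (3) and $\Delta_u\ge0$, for every $t$,
$$\sum_{u\in I_t}\Delta_u(\phi_t)\le B:=\sum_{u\in\mathcal J}\Delta_u(\phi^\circ)+2Z+\tau T. \tag{5}$$
By (4),
$$\frac{\mathbb EB}{T}\le b(x):=2x+\inf_{\rho,K}\big\{8w(\rho,K)+16KN(\rho)\sqrt x\big\}.$$
A1 implies $b(0+)=0$.

*Step 2: the last visit to each region.* Choose $\rho,K$ and the cover afresh. Put $\zeta_{u,i}=\min\{2K,\min_{U_i}\Delta_u\}\ge0$. For $\phi\in U_i$,
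$$\Delta_u(\phi)\le\zeta_{u,i}+2\mathbb E[\bar W_u\mid\mathcal F_u]. \tag{6}$$
Indeed, the oscillation of $\Delta_u$ on $U_i$ is at most $\mathbb E[\bar W_u\mid\mathcal F_u]$, and $\Delta_u\le2K+2\mathbb E[\bar W_u\mid\mathcal F_u]$.

Assign each $t$ to a set $U_i$ containing $\phi_t$, and let $t_i$ be the last time assigned to $U_i$. By (5),
$$\sum_{t\text{ assigned to }U_i}\zeta_{t,i}\le\sum_{u=1}^{t_i}\zeta_{u,i}\le\sum_{u=1}^{t_i-l}\Delta_u(\phi_{t_i})+2Kl\le B+2Kl.$$
Sum over $i$, apply (6), and take expectations:
$$\frac1T\sum_{t=1}^T\mathbb E\Delta_t(\phi_t)\le\omega(x):=\inf_{\rho,K}\big\{4w(\rho,K)+N(\rho)\big(b(x)+2Kx\big)\big\}. \tag{7}$$
This function is nondecreasing, and A1 gives $\omega(0+)=0$. ∎

### A.3 Proof of Lemma 2

*Part 1.* The stationary case is dominated convergence. Under (P1), (P3) and (P4), $W_t(\rho,K)$ is a continuous function $W$ of $Y_{t-k+1:t+l}$. It is bounded by $3H_t$ and hence uniformly integrable. Thus $T^{-1}\sum_{t=1}^T\mathbb EW_t\to\int W\,dG$. By dominated convergence, we can choose $\rho,K$ so that this limit is below a given $\varepsilon$. The averages are then below $\varepsilon$ for all but finitely many $T$. Decreasing $\rho$ and increasing $K$ handles the remaining ones.

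*Part 2.* Propriety gives $\mathbb E[\ell_u(\phi)-\ell_u(\phi^\star)\mid\mathcal F_u]\ge0$. Conditioning on $\mathcal F_t$ for $t\le u$ shows that $\phi^\star$ minimizes $r_t$.

*Part 3.* Let $F(\phi)$ be the expected score under $G$, which in the stationary case is the common law of $Y_{t-k+1:t+l}$. Put
$$V_t=\sup_\phi\Big|\sum_{u=1}^t\big(\ell_u(\phi)-F(\phi)\big)\Big|.$$
The covering and clipping of Appendix A.2, at expected cost at most $2tw$, reduce this supremum to finitely many bounded functions $f$. For each of them, $t^{-1}\sum_{u=1}^tf_u\to\int f\,dG$ in $L^1$. In the ergodic case this is the ergodic theorem. In the mixing case it follows from (P3) and the covariance inequality
$$|\operatorname{Cov}(f_u,f_{u+j})|\le4K^2\alpha(j-k-l+1),\qquad j\ge k+l.$$
Hence $\mathbb EV_t=o(t)$, and $\eta_T=T^{-1}\max_{t\le2T}\mathbb EV_t\to0$.

If $\phi^\circ$ minimizes $F$ and $t,h\le T$, then
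$$\mathbb E\Delta_t(\phi^\circ)\le2\,\mathbb E\sup_\phi|\bar\ell_t(\phi)-F(\phi)|\le4T\eta_T/h.$$
Take $h=1+\lfloor T\sqrt{\eta_T}\rfloor$. Under stationarity the middle expression equals $2\mathbb EV_h/h$, so any $h\to\infty$ suffices. ∎

### A.4 A counting lemma

We use the inequality of Brudnyi and Ganzburg (1973). If $q$ is a real polynomial of degree at most $d$ on a convex body $Q\subset\mathbb R^p$, and $E\subset Q$ has positive volume, then
$$\sup_Q|q|\le\big(4p\,|Q|/|E|\big)^d\sup_E|q|. \tag{8}$$

**Lemma 6.** *Let $g_1,\dots,g_T:[0,1]^p\to\mathcal H$ have norm at most one and the smoothness in A3. Suppose that $\Gamma\ge1$ and points $\phi_t$ satisfy $\sum_{u<t}\|g_u(\phi_t)\|^2\le\Gamma$ for all $t$. Then, with $C=C(p,s,L)$,*
$$\sum_{t=1}^T\|g_t(\phi_t)\|^2\le CT(\Gamma/T)^\theta.$$

**Proof.** It suffices to show, for $0<\varepsilon<1$, that
$$\#\{t:\|g_t(\phi_t)\|>\varepsilon\}\le C\Gamma\varepsilon^{-2-p/s}.$$
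Integrating against $2\varepsilon\,d\varepsilon$ then bounds the sum by $T\varepsilon_0^2+C\Gamma\varepsilon_0^{-p/s}$ for any $\varepsilon_0>0$, and we take $\varepsilon_0^{2+p/s}=\Gamma/T$.

The hypothesis passes to subsequences, so discard all indices with $\|g_t(\phi_t)\|\le\varepsilon$. Let $b=\lceil\Gamma/\varepsilon^2\rceil$. Let $r$ be the largest power of $1/2$ not exceeding $\varepsilon^{1/s}$. Call the closed dyadic cubes of side $r$ *cells*, and assign each $t$ to a cell containing $\phi_t$.

By Taylor's theorem, on any cube of side $R$, each $g_t$ is within $L'R^s$ of an $\mathcal H$-valued polynomial of degree at most $d=\lceil s\rceil$. Here $L'=L'(p,s,L)$.

*Step 1: one cell.* For $A\ge2$, we claim that at most
$$Cb(\log A)^{1+p/(2s)}$$
indices assigned to a given cell have $\|g_t\|\le A\varepsilon$ throughout that cell.

Divide the cell into $J^p$ equal cubes, where $\eta=L'J^{-s}\le1/2$. Consider $K\le b/\eta^2$ of these indices whose points lie in one subcube, and relabel them $1,\dots,K$ in order. Let $v(\phi)\in\mathbb R^M$ be the vector of monomials of degree at most $d$ in the rescaled coordinates of the subcube, normalized so that $|v|\le1$ there.

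Write the polynomial approximating $g_t$ as $\varepsilon G_tv(\phi)$, with $G_t:\mathbb R^M\to\mathcal H$ linear. Its error is at most $\eta\varepsilon$. Equivalence of norms on real polynomials, applied in each direction of $\mathcal H$, gives $\|G_t\|\le CA$.

Set $\Sigma_t=bI+\sum_{u\le t}G_u^*G_u$ and $v_t=v(\phi_t)$. Then
$$\|G_tv_t\|\ge\tfrac12,\qquad v_t^\top\Sigma_{t-1}v_t\le b+2b+2K\eta^2\le5b.$$
So $\Sigma_{t-1}^{-1/2}G_t^*G_t\Sigma_{t-1}^{-1/2}$ has an eigenvalue of at least $1/(20b)$. Consequently,
$$\Big(1+\frac1{20b}\Big)^K\le\frac{\det\Sigma_K}{b^M}\le\Big(1+\frac{CA^2K}{b}\Big)^M.$$
Taking logarithms gives $K\le C_1b\log A$.

Choose the smallest $J$ with $\eta\le1/2$ and $\eta^{-2}\ge C_1\log A+2$. Then no subcube can contain $\lfloor b/\eta^2\rfloor$ of the indices, so each contains at most $C_1b\log A$. Since $J\le C(\log A)^{1/(2s)}$, the claim follows.

*Step 2: large functions confine later points.* Give $t$ level $i\ge0$ if the supremum of $\|g_t\|$ on its cell lies in $(4^{si}\varepsilon,4^{s(i+1)}\varepsilon]$. Since $\|g_t\|\le1$, every level that occurs satisfies $2^ir\le1$.

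Fix a dyadic cube $Q$ of side $2^ir$ and a level-$i$ index $t$ whose cell lies in $Q$. Call a cell of $Q$ *low for $t$* if it contains a point where $\|g_t\|\le\varepsilon$. We show that the fraction of low cells is at most $C2^{-\gamma i}$, where $\gamma=\min(s,1)/d$.

For bounded $i$ this holds by enlarging $C$, so assume $2^{si}\ge2L'$. Let $q_t$ be a polynomial within $L'2^{si}\varepsilon$ of $g_t$ on $Q$. Then $m_t=\sup_Q\|q_t\|\ge4^{si}\varepsilon/2$. By equivalence of norms, $q_t$ oscillates by at most $C2^{-i}m_t$ on a cell. Throughout a low cell, therefore,
$$\|q_t\|\le(1+L'2^{si})\varepsilon+C2^{-i}m_t\le C2^{-i\min(s,1)}m_t.$$
Choose a unit vector $e$ with $\sup_Q|\langle q_t,e\rangle|=m_t$. Applying (8) to $\langle q_t,e\rangle$ and the union of the low cells proves the assertion.

*Step 3: summation.* Set aside the first $2b$ level-$i$ indices in $Q$, or all of them if there are fewer. For a later index $t$ in $Q$, at most $b$ of these indices $u$ have $\|g_u(\phi_t)\|>\varepsilon$. The cell of $t$ is thus low for at least $b$ of them. By Step 2 and double counting, such cells form a fraction at most $2C2^{-\gamma i}$ of $Q$.

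Apply Step 1 with $A=2\cdot4^{s(i+1)}$ and sum over $Q$. The number of level-$i$ indices is at most
$$2b(2^ir)^{-p}+Cb\,r^{-p}\,2^{-\gamma i}(i+1)^{1+p/(2s)}.$$
The sum over $i$ is at most $Cbr^{-p}\le C\Gamma\varepsilon^{-2-p/s}$. ∎

### A.5 Proof of Theorem 3

Put
$$g_u(\phi)=\mu(P^\phi(\cdot\mid X_u))-\mu(P_u^\star),\qquad\xi_u=\psi(Y_{u+l})-\mu(P_u^\star).$$
Both have norm at most one. Up to a term independent of $\phi$,
$$\ell_u(\phi)=\|g_u(\phi)\|^2-2\langle g_u(\phi),\xi_u\rangle.$$
Given $\mathcal F_u$, the inner product is centered and ranges over an interval of length at most $\|g_u(\phi)\|$. Hoeffding's lemma gives $\mathbb E[\exp e_u^\pm(\phi)\mid\mathcal F_u]\le1$, where
$$e_u^\pm(\phi)=\pm2\langle g_u(\phi),\xi_u\rangle-\tfrac12\|g_u(\phi)\|^2.$$
These variables are $\mathcal F_{u+l}$-measurable. Hence their sum over any fixed subset of one residue class modulo $l$ has exponential moment at most one.

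For each residue class $i$, let $Z_i$ be the supremum of these sums over $\phi$, both signs, and all intervals of that class in $\mathcal J$, including the empty one. A class has at most $3n$ elements. Replacing $\phi$ by its approximation in the net $\Phi_n$ of Sec. 3.3 changes each summand by at most $3/n$. Therefore
$$\mathbb Ee^{Z_i}\le18e^9n^2|\Phi_n|\le n^C. \tag{9}$$
By Jensen's inequality, $Z=\sum_{i=1}^lZ_i$ satisfies $\mathbb EZ\le Cl\log n$.

Let $\phi^\circ$ attain $a_T$. From (3),
$$\tfrac12\sum_{u\in I_t}D_u(\phi_t)-Z\le\tfrac32\sum_{u\in I_t}D_u(\phi^\circ)+Z+\tau T.$$
Thus, simultaneously for all $t\le T$,
$$\sum_{u\in I_t}D_u(\phi_t)\le B:=3\sum_{u\in\mathcal J}D_u(\phi^\circ)+4Z+2\tau T.$$

Fix $0\le j<h$. At most $l+h$ of the indices $1+j,\dots,t-1+j$ lie outside $I_t$. Lemma 6 therefore applies to the functions $g_{t+j}$ and the points $\phi_t$, with $\Gamma=B+l+h$:
$$\frac1T\sum_{t=1}^TD_{t+j}(\phi_t)\le C\Big(\frac{B+l+h}{T}\Big)^\theta. \tag{10}$$
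Now $\mathbb EB/T\le6a_T+2\tau+C\log n/n$. Averaging (10) over $j$ and using concavity of $x^\theta$ proves both bounds in expectation.

In the well-specified case with $\tau=0$, we have $B=4Z$. For fixed $l$, (9), Markov's inequality and the Borel–Cantelli lemma give $Z=O(\log T)$ almost surely. Apply (10) with $h=1$. ∎

### A.6 Proof of Theorem 4

We first give many wrong parameters an advantage in training score. The process then repeatedly presents an input on which the current minimizer is wrong.

#### A.6.1 The process and the model

A stationary clock $z_t\in\{0,\dots,4T-1\}$ advances by one modulo $4T$, except that it remains at $0$ with probability $1/2$. Each nonzero value has probability $1/(4T+1)$.

Starting at clock value $T+1$, mark at most $n$ consecutive *active blocks*, each consisting of $l$ values. Each block carries a probability $q^\star$ and a function $q:\Phi\to[0,1]$. When the clock leaves the block, an independent Bernoulli$(q^\star)$ bit is drawn and displayed as $b_t$ for $l$ steps. At all other times $b_t=0$. On its support, $Y_t=(z_t,b_t)$ is a stationary, irreducible, aperiodic finite Markov chain.

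At an active clock value $z$, the model forecasts clock value $z+l$ and a Bernoulli$(q(\phi))$ bit. The ideal forecast has the same form with $q^\star$. At any other clock value, the model issues the ideal forecast, which depends on neither $\phi$ nor the probabilities $q^\star$.

Encode clock values as distinct points of $\{1,1/2,1/3,\dots\}$, so that $\mathcal Y$ is a bounded discrete subset of $\mathbb R^2$. For either score, rescaled to satisfy A2,
$$\kappa=\|\psi(z,1)-\psi(z,0)\|^2\in(0,1]$$
does not depend on $z$. At an active value, the score is $\kappa(q(\phi)-b_{t+l})^2$ plus a constant, and $D_t(\phi)=\kappa(q(\phi)-q^\star)^2$.

We use only countably many designs below. Giving them disjoint clock codes combines them into a single model, independent of $T$, $l$ and $a$.

#### A.6.2 The active blocks

Fix a smooth function $\chi:\mathbb R^p\to[0,1]$, supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. The *bump* of a cube is the corresponding translated and rescaled copy of $\chi$.

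Divide $\Phi$ into $N=J^p$ equal cubes with bumps $\chi_1,\dots,\chi_N$. The *core* of each is the concentric cube with half its side length. In the first core, place $2^m$ cubes of side $(2^{m+1}J)^{-1}$ with disjoint interiors, indexed by $\sigma\in\{-1,1\}^m$. Translate this arrangement to every core, denote the resulting bumps by $\chi_{j,\sigma}$, and set
$$f_i=\sum_{j,\sigma}\sigma_i\chi_{j,\sigma},\qquad\varepsilon=\tfrac14J^{-s},\qquad R=\Big\lfloor\frac n{2N}\Big\rfloor.$$
We will choose integers $J,m,M$ and a number $\delta>0$ such that
$$\delta\le\tfrac14(2^{m+1}J)^{-s},\qquad mM+1\le n/2,\qquad2\le N\le n/2. \tag{11}$$
The active blocks come in three phases:

1. For each $i=1,\dots,m$, there are $M$ blocks with $q=\frac12+\delta f_i$. Their common $q^\star$ is chosen below.
2. There is one block with $q=\varepsilon\sum_j\sqrt{j/(2Nl)}\,\chi_j$ and $q^\star=0$.
3. There are $R$ rounds of $N$ blocks. Block $j$ of each round has $q=\varepsilon\chi_j$ and $q^\star=0$.

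Each $q$ is a constant plus disjointly supported bumps of a common side $r$ and amplitude at most $r^s$. Hence A3 holds with $L=L(p,s)$.

#### A.6.3 Locating the minimizer

Let $\xi_i$ be the sum of $2b-1$ over the $M$ bits of type $i$ in phase 1 of the current clock cycle. Define
$$E=\Big\{\sum_{i=1}^m\big(\delta|\xi_i|-M\delta^2\big)\ge R\varepsilon^2\Big\}.$$
Suppose that at time $T$ the clock is in block $j\ge2$ of phase 3, after $\nu$ complete rounds. The record contains the current passage through the active blocks from its beginning, and no earlier passage. Put
$$\Lambda(\phi)=\kappa^{-1}\sum_{t=1}^{T-l}\big(\ell_t(\phi)-\ell_t(0)\big).$$
All bumps vanish at $\phi=0$. Outside the cores, all $f_i$ vanish, so $\Lambda\ge0$. On core $j'$,
$$\Lambda(\phi)=l\sum_{i=1}^m\big(M\delta^2f_i(\phi)^2-\delta f_i(\phi)\xi_i\big)+\varepsilon^2\Big(n_{j'}+\frac{j'}{2N}\Big),$$
where $n_{j'}$ counts the phase-3 training pairs from blocks numbered $j'$.

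The first term has the same minimum on every core. On $E$, this minimum is at most $-lR\varepsilon^2$, because every sign vector is a value of $(f_i)_{i\le m}$ on each core.

We have $n_{j'}=\nu l$ for $j'\ge j$. For $j'<j$ we have $n_{j'}\ge\nu l+1$, since time $T-l$ lies in the preceding block. Thus core $j$ has a strictly smaller minimum than every other core. On $E$ this minimum is negative, since $\nu\le R-1$.

On $E$, every minimizer therefore lies in core $j$. It forecasts probability $\varepsilon$, while $\phi=0$ gives the ideal probability $0$. Hence $\Delta_T(\hat\phi_T)=\kappa\varepsilon^2$. The clock values under consideration have total probability $R(N-1)l/(4T+1)\ge1/80$. Conditionally on any of them, the phase-1 bits are independent Bernoulli$(q^\star)$ variables. Writing $\mathbb P(E)$ for the probability under this law, we obtain
$$\mathcal R_T\ge\frac{\kappa\varepsilon^2}{80}\,\mathbb P(E). \tag{12}$$

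#### A.6.4 Choice of parameters

*Case 1: $a\le\log n/n$.* Take $q^\star=1/2$ in phase 1. The model is then well specified with $\phi^\star=0$. Choose
$$m=\Big\lfloor\frac{(1-\theta)\log n}{2s\log4}\Big\rfloor,\qquad J=\big\lceil(n/m)^{1/(2s+p)}\big\rceil,$$
$$M=\big\lceil(2^{m+1}J)^{2s}\big\rceil,\qquad\delta=\frac1{4\sqrt M}.$$
Then $mM=O(n^{(1+\theta)/2}\log n)$, $N=O(n^{1-\theta})$ and $N\to\infty$. So (11) holds for large $n$. Also $R\varepsilon^2\le m/32$.

Put $U=m^{-1}\sum_i|\xi_i|/\sqrt M$. The sum defining $E$ equals $m(U/4-1/16)$, so $U\ge1/2$ implies $E$. From $\mathbb E\xi_i^2=M$, $\mathbb E\xi_i^4\le3M^2$ and Hölder's inequality, we get $\mathbb EU\ge3^{-1/2}$ and $\mathbb EU^2\le1$. Cauchy–Schwarz then gives
$$\mathbb P(E)\ge(3^{-1/2}-1/2)^2.$$
Since $\varepsilon^2\ge c(\log n/n)^\theta$, (12) proves this case.

*Case 2: $a>\log n/n$.* Choose
$$m=1,\qquad J=\big\lceil4\cdot16^sa^{-1/(2s+p)}\big\rceil,\qquad\delta=4^{-s}\varepsilon,\qquad M=\lceil2\cdot16^sR\rceil,$$
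and take $q^\star=1/2+\delta$ in phase 1. Here $4\cdot16^s\le N=O(n^{1-\theta})$ and $M\le n/4+1$, so (11) holds for large $n$, uniformly in $a$. Moreover,
$$cna\le R\varepsilon^2\le na/32,\qquad2R\varepsilon^2\le M\delta^2\le3R\varepsilon^2.$$
The parameter $\phi=0$ errs only in phase 1. Hence
$$a_T\le\frac{\kappa\delta^2Ml}{4T+1}\le a.$$

The variable $\xi_1$ has mean $2\delta M$ and variance at most $M$. The event $\xi_1\ge3\delta M/2$ implies $E$. By Chebyshev's inequality, its probability is at least $1-4/(M\delta^2)$. This exceeds $1/2$ for large $n$, because $M\delta^2\ge c\log n$. Finally, $\varepsilon^2\ge ca^\theta$, and (12) completes the proof. ∎

### A.7 Proof of Proposition 5

*Upper bound.* We may take $c(y)=0$ in (1). The function $u\mapsto\exp(-\|u\|^2/2)$ is concave on the unit ball of $\mathcal H$.

For $0\le j<n$, let $\nu_j(\phi)\propto\exp(-\frac12\sum_{i=0}^{j-1}\ell_{il}(\phi))$ on $\Phi_n$. Let $m_j$ be the score of the $\nu_j$-mixture of the forecasts issued at time $jl$. Concavity gives
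$$m_j\le-2\log\sum_\phi\nu_j(\phi)e^{-\ell_{jl}(\phi)/2}.$$
The right sides telescope. For every $\phi\in\Phi_n$,
$$\sum_{j=0}^{n-1}m_j\le\sum_{j=0}^{n-1}\ell_{jl}(\phi)+2\log|\Phi_n|.$$
By stationarity, $\mathbb Em_j$ is the expected score of the $\pi_j$-mixture at time $T$. Convexity of $S$ in the forecast now yields
$$\mathbb ES(\bar P_T,Y_{T+l})\le\min_{\phi\in\Phi_n}\mathbb E\ell_T(\phi)+\frac{2\log|\Phi_n|}{n}.$$
Subtract the expected score of $P_T^\star$. Passing from $\Phi_n$ to $\Phi$ costs at most $2/n$.

*Lower bound.* Use the design of Case 1 above. For each $\sigma$, let $\phi_\sigma$ be the center of the small cube indexed by $\sigma$ in the first core, and set $q^\star=q(\phi_\sigma)$ in every block. This defines a well-specified stationary process.

Condition on a clock value at time $T$ in a phase-1 block of type $i$. The record then contains only phase-1 bits, at most $M$ of them of type $i$. Flipping $\sigma_i$ changes its law by a Kullback–Leibler divergence of at most
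$$M\frac{4\delta^2}{1/4-\delta^2}\le\frac43.$$
By Pinsker's inequality, the two laws have total variation distance at most $\sqrt{2/3}$. The embeddings of the two ideal forecasts are $2\delta\sqrt\kappa$ apart, so the squared distances from any forecast to them sum to at least $2\kappa\delta^2$. Averaged over $\sigma$, the conditional error is therefore at least $(1-\sqrt{2/3})\kappa\delta^2$.

Phase 1 has probability $mMl/(4T+1)$. The error averaged over $\sigma$ is thus at least $cmM\delta^2/n\ge c\log n/n$, and some $\sigma$ attains this bound. ∎
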